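\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\calN{\mathcal{N}}\def\calF{\mathcal{F}}\def\calR{\mathcal{R}}
\def\calE{\mathcal{E}}\def\calQ{\mathcal{Q}}
\def\ba{\mathbf{a}}\def\be{\mathbf{e}}\def\bu{\mathbf{u}}\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\bI{\mathbf{I}}\def\bX{\mathbf{X}}\def\bZ{\mathbf{Z}}
\def\btheta{\boldsymbol{\theta}}\def\bzeta{\boldsymbol{\zeta}}
\def\bepsilon{\boldsymbol{\varepsilon}}\def\bxi{\boldsymbol{\xi}}
\def\TV{\mathrm{TV}}

\begin{document}
\title{Fourier Norm, Interaction Order and the Smoothness Threshold in Gaussian Shift Model}
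\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the estimation of $f(\btheta)$ from $n$ independent $\calN(\btheta,\bI_d)$ observations, $d\le n$. The known function $f$ lies in the unit H\"older ball of order $s>2$ on $\RR^d$, is a sum of functions of at most $k$ coordinates each, and has Fourier norm at most $B$ in the sense of Zhou and Li. For $B\ge dk^{s-2}$ we show that the minimax mean squared error is, up to powers of $\log n$,
\[
\frac1n+\frac{d^2b^{s-2}}{n^s},\qquad b=\min\{k\log(eB),\,k^2,\,d\}.
\]
The upper bound holds for all $B\ge1$ and is attained by a Fourier estimator with a smooth cutoff. Zhou and Li asked whether the efficiency threshold $s=1/(1-\alpha)$ for $d=n^\alpha$ stays sharp when their norm is large. The case $k=d$ shows that it does for $B\ge d^{s-1}$. For smaller $k$, the rate depends polynomially on $\log B$. With no bound on the Fourier norm, interactions of order $\sqrt d$ are already as hard as the whole H\"older ball, up to logarithms.
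\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that we observe
\begin{equation}
\label{model}
\bx_j=\btheta+\bepsilon_j,\qquad j=1,\dots,n,
\end{equation}
where $\btheta\in\RR^d$ is unknown and the $\bepsilon_j$ are independent $\calN(\mathbf 0,\bI_d)$ vectors. We wish to estimate $f(\btheta)$ for a known smooth $f$ when $d\le n$ grows with $n$. The sample mean $\bar\bx\sim\calN(\btheta,n^{-1}\bI_d)$ is sufficient.

Smoothness thresholds for efficient estimation were discovered in~\cite{INK,Nem}. In model (\ref{model}), Koltchinskii and Zhilova~\cite{KZ} proved that the minimax mean squared error over the unit H\"older ball of order $s$ is of order $n^{-1}+(d/n)^s$. For $d=n^\alpha$ this gives the threshold $s=1/(1-\alpha)$. The theory has since been extended to general noise and to other models~\cite{ZLZ,KL,CK}. The least favorable functions in~\cite{Nem,KZ} are sums of exponentially many bumps. At the other extreme are additive functions, for which less smoothness is needed~\cite{ZL21} and whose rates are governed by univariate polynomial approximation~\cite{LNS,CL,CC}.

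Zhou and Li~\cite{ZL} measure smoothness by a weighted $L^1$ norm $\|f\|_{s,\infty,1}$ of the Fourier transform. They truncate Kolmogorov's unbiased estimator~\cite{Kol} at frequency $R\le\sqrt n$ and bound the bias by $\|f\|_{s,\infty,1}R^{-s}$. This norm typically grows with $d$. In their Section~9 they ask whether the threshold $1/(1-\alpha)$ is still sharp when the norm is large, and they call for a minimax lower bound in terms of the norm and $s$.

The question needs a normalization, since multiplying $f$ by a constant merely rescales the risk. We keep the normalization $\|f\|_{C^s}\le1$ under which the threshold was found, and add the constraint $\|f\|_{s,\infty,1}\le B$. We also keep track of the \emph{interaction order} $k$: the function is a sum of terms that depend on at most $k$ coordinates each. The terms may overlap in any way. Thus $k=1$ is the additive case and $k=d$ is no restriction. Throughout, $s>2$, which is the range in which bias reduction improves on the plug-in estimator. The answer is expressed through
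\begin{equation}
\label{def:b}
b:=\min\{k\log(eB),\ k^2,\ d\}.
\end{equation}

In Section~\ref{sec:estimator} we replace the truncation in~\cite{ZL} by a smooth cutoff. The resulting estimator $g(\bar\bx)$ is a bootstrap chain estimator in the sense of~\cite{KZ}, and it uses neither $k$ nor $B$. In Section~\ref{sec:bias} we show that
\begin{equation}
\label{intro:bias}
|\EE_{\btheta}g(\bar\bx)-f(\btheta)|\lesssim d\,b^{s/2-1}n^{-s/2}.
\end{equation}
The bounds in~\cite{ZL} and~\cite{KZ} are $Bn^{-s/2}$ and $d^{s/2}n^{-s/2}$ respectively. In (\ref{intro:bias}) the Fourier norm enters only through its logarithm. Section~\ref{sec:normal} deduces asymptotic normality and efficiency.

In Section~\ref{sec:lower} we show that no estimator does substantially better. For $dk^{s-2}\le B\le\infty$ and large $n$, the minimax risk $\calR_n(k,B)$ satisfies
\begin{equation}
\label{intro:rate}
\frac1n+\frac{d^2b^{s-2}}{n^s(\log n)^C}\ \lesssim\ \calR_n(k,B)\ \lesssim\ \frac1n+\frac{d^2b^{s-2}}{n^s}.
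\end{equation}
Up to logarithms, this has three consequences.
\begin{enumerate}
\item With $k=d$, the rate $(d/n)^s$ is attained by a function of Fourier norm at most $d^{s-1}$. Hence the threshold $1/(1-\alpha)$ is sharp from this polynomial size of the norm on.
\item If $B\ge dk^{s-2}$ is polynomial in $n$, the second term is $d^2k^{s-2}/n^s$. All $\binom dk$ overlapping interactions together are then no harder than $d/k$ disjoint ones.
\item As $\log B$ grows to $k$, the quantity $b$ grows from $k$ to $k^2\wedge d$. For $B=\infty$, order $\sqrt d$ is necessary and sufficient to produce the term $(d/n)^s$.
\end{enumerate}
We do not determine the rate for $B<dk^{s-2}$; see Section~\ref{sec:discussion}.

The quantities $k^2$ and $k\log B$ have counterparts in the approximation of Boolean functions. Our upper bound uses the symmetrization argument of Nisan and Szegedy~\cite{NS}. Both bounds use the kind of tradeoff between degree and weight studied in~\cite{STT,BW}. The lower bound also uses the Chebyshev approximation of monomials~\cite{NR,SV} and a second moment computation of the type familiar from spiked tensor models~\cite{MRZ}. To our knowledge, the bias bound (\ref{intro:bias}) and the rate (\ref{intro:rate}) are new.

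\section{Preliminaries and Notations}
\label{sec:prelim}

\subsection{Notations}

We fix $s>2$ and put $q:=\lceil s\rceil-1\ge2$ and $\ell:=\lceil\log n\rceil$. We always assume $1\le k\le d\le n$. The constants $C$, those implicit in $\lesssim$ and $\asymp$, and the meaning of ``$n$ large'' depend only on $s$. The value of $C$ may change from line to line.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a multilinear form. For a symmetric form, the latter equals the supremum over equal unit arguments. The H\"older norm is taken over the whole space:
\[
[f]_s:=\sup_{\bx\ne\by}\frac{\|D^qf(\bx)-D^qf(\by)\|}{\|\bx-\by\|^{s-q}},\qquad
\|f\|_{C^s}:=[f]_s\vee\max_{0\le r\le q}\sup_{\bx}\|D^rf(\bx)\|.
\]
The standard Gaussian measure is $\gamma$, the total variation distance is $\TV$, and $P_tu(\bx):=\EE u(\bx+\sqrt t\,\bZ)$ with $\bZ\sim\gamma$.

\subsection{Fourier Norm and Interaction Order}

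If $f(\btheta)=\int e^{i\langle\bzeta,\btheta\rangle}\mu(d\bzeta)$ for a finite complex measure $\mu$, we set
\[
\|f\|_W:=|\mu|(\RR^d),\qquad \|f\|_{s,\infty,1}:=\int(1\vee\|\bzeta\|^s)\,|\mu|(d\bzeta).
\]
When $\mu$ has a density, the second norm is that of~\cite{ZL}. The first norm is submultiplicative.

\begin{dfn}
A function has \emph{interaction order at most $k$} if it is a sum of functions that each depend on at most $k$ coordinates. For $1\le B\le\infty$, the class $\calF(k,B)$ consists of the real functions on $\RR^d$ of interaction order at most $k$ with $\|f\|_{C^s}\le1$ and $\|f\|_{s,\infty,1}\le B$. For $B=\infty$, no Fourier representation is required. We put
\[
\calR_n(k,B):=\sup_{f\in\calF(k,B)}\ \inf_T\ \sup_{\|\btheta\|\le1}\EE_{\btheta}\big(T-f(\btheta)\big)^2,
\]
where the infimum is over all estimators, which may depend on $f$.
\end{dfn}

Let $\delta_j^hu(\bx):=u(\bx+h\be_j)-u(\bx)$. A function $u$ of interaction order at most $k$ satisfies
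\begin{equation}
\label{mixed}
\Big(\prod_{j\in S}\delta_j^h\Big)u=0\qquad\text{for all }h>0\text{ and all }S\subset\{1,\dots,d\}\text{ with }|S|>k.
\end{equation}
This property is preserved by $P_t$. If $u$ satisfies (\ref{mixed}) and has a finite spectral measure $\mu$, then the measure $\prod_{j\in S}(e^{ih\zeta_j}-1)\,\mu(d\bzeta)$ vanishes. Taking $h=1,1/2,1/3,\dots$ shows that $\mu$ is concentrated on vectors with at most $k$ nonzero coordinates.

\section{Bias Reduction and Estimator Construction}
\label{sec:estimator}

Let $J:=\lfloor s/2\rfloor+1$, so that $J>s/2$. We estimate $f(\btheta)$ by $g(\bar\bx)$, where
\begin{equation}
\label{estimator}
g:=\sum_{r=0}^{J-1}(I-P_{1/n})^rf.
\end{equation}
This is the iterated bootstrap correction studied in~\cite{KZ,JH}. If $f$ has spectral measure $\mu$, then
\[
g(\bar\bx)=\int\Big\{1-\big(1-e^{-\|\bzeta\|^2/2n}\big)^J\Big\}\,e^{\|\bzeta\|^2/2n}\,e^{i\langle\bzeta,\bar\bx\rangle}\,\mu(d\bzeta).
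\]
The estimator of~\cite{ZL} has an indicator function in place of the factor in braces. Since $\EE_{\btheta}g(\bar\bx)=P_{1/n}g(\btheta)$, a telescoping sum gives
\begin{equation}
\label{bias:identity}
\EE_{\btheta}g(\bar\bx)-f(\btheta)=-(I-P_{1/n})^Jf(\btheta).
\end{equation}

\section{Bound on the Bias}
\label{sec:bias}

\begin{theorem}
\label{thm:bias}
Let $s>2$, $1\le B\le\infty$ and $f\in\calF(k,B)$, and let $b$ be as in (\ref{def:b}). Then for every $t>0$,
\[
\|(I-P_t)^Jf\|_\infty\lesssim d\,b^{s/2-1}\,t^{s/2}.
\]
In particular, under model (\ref{model}) the estimator (\ref{estimator}) satisfies (\ref{intro:bias}) for every $\btheta\in\RR^d$.
\end{theorem}

\begin{remark}
A sum of $d/b$ functions from the unit H\"older ball, acting on disjoint blocks of $b$ coordinates, has bias at most of order $(d/b)(b/n)^{s/2}$. Theorem~\ref{thm:bias} gives the same bound for every $f\in\calF(k,B)$, so $b$ is an effective block size. Only the norms of $f$ itself are constrained, and not those of its individual terms.
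\end{remark}

\section{Asymptotic Normality and Efficiency}
\label{sec:normal}

\begin{theorem}
\label{thm:normal}
Under model (\ref{model}) and the assumptions of Theorem~\ref{thm:bias}, for every $\btheta\in\RR^d$,
\begin{equation}
\label{linear}
\EE_{\btheta}\Big(g(\bar\bx)-f(\btheta)-\langle\nabla f(\btheta),\bar\bx-\btheta\rangle\Big)^2\lesssim\frac d{n^2}+\frac{d^2b^{s-2}}{n^s}.
\end{equation}
Hence the upper bound in (\ref{intro:rate}) holds for all $B\ge1$. If $d=o(n)$, $d^2b^{s-2}=o(n^{s-1})$ and $\|\nabla f(\btheta)\|$ is bounded away from zero, then
\[
\frac{\sqrt n\,\big(g(\bar\bx)-f(\btheta)\big)}{\|\nabla f(\btheta)\|}\Rightarrow\calN(0,1),
\]
and the second moment of the left side tends to $1$.
\end{theorem}

\begin{remark}
The variance $\|\nabla f(\btheta)\|^2/n$ is locally asymptotically minimax by~\cite[Theorem 2.4]{KZ}. Thus $g(\bar\bx)$ is efficient under these conditions.
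\end{remark}

\section{Lower Bounds}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Let $s>2$, $1\le k\le d\le n$ and $dk^{s-2}\le B\le\infty$. Under model (\ref{model}), for $n$ large,
\[
\calR_n(k,B)\gtrsim\frac1n+\frac{d^2b^{s-2}}{n^s(\log n)^C}.
\]
\end{theorem}

Comparing exponents in Theorems~\ref{thm:normal} and~\ref{thm:lower} locates the threshold.

\begin{corollary}
\label{cor:threshold}
Let $d=\lfloor n^\alpha\rfloor$ with $\alpha\in(1/2,1)$, let $B\ge dk^{s-2}$, and suppose that $b=n^{\beta+o(1)}$. Put
\[
s_*:=2+\frac{2\alpha-1}{1-\beta}.
\]
If $s>s_*$, the left side of (\ref{linear}) is $o(1/n)$ uniformly in $f\in\calF(k,B)$ and $\btheta$. If $2<s<s_*$, then $n\calR_n(k,B)\to\infty$.
\end{corollary}

\begin{remark}
The threshold increases from $1+2\alpha$ at $\beta=0$ to $1/(1-\alpha)$ at $\beta=\alpha$. In the setting of the corollary, the classical threshold is therefore sharp exactly when $k\ge d^{1/2-o(1)}$ and $k\log B\ge d^{1-o(1)}$.
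\end{remark}

\begin{remark}
For $k=d\ge\ell^2$, our least favorable function is a Gaussian window times a sum of at most $d^{s-1}$ cosines. Its Fourier transform is integrable, so it belongs to the space considered in~\cite{ZL}. Theorem~6.1 of~\cite{ZL} states a lower bound $(d/n)^s$ over a ball of the Fourier norm, without a H\"older constraint. Its proof bounds the norm of a sum of $2^d$ bumps by the norm of one bump, on the ground that the supports are disjoint. That step works for H\"older norms, but not for an $L^1$ norm of the Fourier transform. We therefore use a different construction.
\end{remark}

\section{Conclusion and Discussion}
\label{sec:discussion}

For $s>2$ and $B\ge dk^{s-2}$, we have found the minimax rate over $\calF(k,B)$ up to powers of $\log n$. In this range, the bias bound of~\cite{ZL}, which is linear in the norm, can be replaced by one that depends only on its logarithm, and that dependence cannot be removed.

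The rate for smaller $B$ is not determined here. For $d\le B\le dk^{s-2}$, Theorem~\ref{thm:lower} with interaction order $\lfloor(B/d)^{1/(s-2)}\rfloor$ gives $\calR_n(k,B)\gtrsim Bd/(n^s\log^Cn)$, and we have no matching upper bound in general. At the size $B=d^{s/2}$ of the mixture example in~\cite{ZL}, our bounds match for $k\le\sqrt d$, but they do not settle the case $k=d$. We have also not determined the power of $\log n$, and we have treated only the identity covariance.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:bias}}

The main step is an interpolation inequality for the Laplacian whose first term does not involve $d$.

\begin{lemma}
\label{lem:laplace}
Let $u$ satisfy (\ref{mixed}) and $\|u\|_{C^s}<\infty$. For every integer $1\le L\le k$ and every $h>0$,
\[
\|\Delta u\|_\infty\lesssim\frac{kL}{h^2}\big(\|u\|_\infty+2^{-L}\|u\|_W\big)+d\,h^{s-2}[u]_s.
\]
If $L=k$, the term $2^{-L}\|u\|_W$ can be omitted.
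\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Put $N_r:=\sup_{t>0}t^{-s/2}\|(I-P_t)^rf\|_\infty$. The operator $(I-P_t)^J$ annihilates polynomials of degree less than $2J$, and $q<2J$. Subtracting the Taylor polynomial of $f$ at $\bx$ gives
\[
|(I-P_t)^Jf(\bx)|\le\sum_{r=1}^J\binom Jr\EE\|\sqrt{rt}\,\bZ\|^s\lesssim(td)^{s/2}.
\]
Thus
\begin{equation}
\label{crude}
N_J\lesssim d^{s/2}<\infty.
\end{equation}

Next we use the identity behind Marchaud's inequality:
\[
(I-P_t)^J=2^{-J}(I-P_{2t})^J+\frac12\sum_{r=0}^{J-1}\Big(\frac{I+P_t}2\Big)^r(I-P_t)^{J+1}.
\]
It gives $N_J\le2^{s/2-J}N_J+(J/2)N_{J+1}$. Since $J>s/2$ and $N_J$ is finite,
\begin{equation}
\label{marchaud}
N_J\lesssim N_{J+1}.
\end{equation}

Now fix $t$, and let $u:=(I-P_t)^Jf$ and $L:=k\wedge\lceil\log_2(2B)\rceil$. Then $u$ satisfies (\ref{mixed}), $[u]_s\le2^J$ and $\|u\|_\infty\le N_Jt^{s/2}$. If $L<k$, then $B$ is finite and
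\[
2^{-L}\|u\|_W\le2^{-L}\int(1\wedge t\|\bzeta\|^2)^J\,|\mu|(d\bzeta)\le2^{-L}Bt^{s/2}\le t^{s/2}.
\]
By the heat equation, $\|(I-P_t)u\|_\infty\le(t/2)\|\Delta u\|_\infty$. Apply Lemma~\ref{lem:laplace} with $h^2=\Lambda kLt$, divide by $t^{s/2}$, and take the supremum over $t$. Together with (\ref{marchaud}), this yields for every $\Lambda>0$
\[
N_J\le\frac C\Lambda(N_J+1)+C\,d\,(\Lambda kL)^{s/2-1}.
\]
Choosing $\Lambda=2C$ gives $N_J\lesssim d(kL)^{s/2-1}$. Since $kL\lesssim k^2\wedge k\log(eB)$, this and (\ref{crude}) prove the first assertion. The second follows from (\ref{bias:identity}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:normal}}

\begin{proof}
Write $g=\sum_{r<J}c_rP_{r/n}f$, where $\sum c_r=1$ and $\sum|c_r|\le2^J$. Since $\|D^2f\|\le1$,
\[
\|\nabla g(\bx)-\nabla f(\btheta)\|\lesssim\|\bx-\btheta\|+\sqrt{d/n}.
\]
The Gaussian Poincar\'e inequality now gives
\[
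\mathrm{Var}_{\btheta}\big(g(\bar\bx)-\langle\nabla f(\btheta),\bar\bx\rangle\big)\le n^{-1}\EE_{\btheta}\|\nabla g(\bar\bx)-\nabla f(\btheta)\|^2\lesssim d/n^2.
\]
Adding the squared bias from Theorem~\ref{thm:bias} proves (\ref{linear}). The other assertions follow because $\langle\nabla f(\btheta),\bar\bx-\btheta\rangle$ is $\calN(0,\|\nabla f(\btheta)\|^2/n)$ and $\|\nabla f(\btheta)\|\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

From now on $n$ is large. We add up copies of one function over disjoint blocks of coordinates.

\begin{dfn}
A function $G:\RR^\nu\to\RR$ is a \emph{hard block with gap $\delta$} if $\|G(\sqrt\nu\,\cdot)\|_{C^s}\le1$ and there are finitely supported probability measures $\pi_0,\pi_1$ on $[-1,1]^\nu$ such that
\[
\TV(\pi_0*\gamma,\pi_1*\gamma)\le n^{-2},\qquad \min_{\mathrm{supp}\,\pi_1}G-\max_{\mathrm{supp}\,\pi_0}G\ge\delta.
\]
\end{dfn}

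The first of the next two lemmas gives hard blocks of polynomial Fourier norm. The second gives hard blocks whose interaction order can be much smaller than their dimension.

\begin{lemma}
\label{lem:cosine}
If $\nu=1$ or $\ell^2\le\nu\le n$, there is a hard block $G$ on $\RR^\nu$ with gap $\ell^{-C}$ and $\|G\|_{s,\infty,1}\le\nu^{s/2-1}$.
\end{lemma}

\begin{lemma}
\label{lem:loworder}
Let $M_1,M_2,H$ be positive integers with $\nu:=M_1M_2\in[\ell^4,n]$ and $H^2\ge\ell^3M_2$. There is a hard block $G$ on $\RR^\nu$ with gap $\ell^{-C}$, interaction order at most $M_1H+12\ell$, and $\|G\|_{s,\infty,1}\le3^He^{C\ell^2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The term $1/n$ follows from the two-point method applied to $f(\btheta)=\frac12\sin\theta_1$ at $\mathbf 0$ and $\be_1/\sqrt n$.

For the other term, let $G$ be a hard block on $\RR^\nu$ with gap $\delta$, where $\nu\le d$. Take $N:=\lfloor d/\nu\rfloor$ disjoint sets $I$ of $\nu$ coordinates each, and put
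\[
f(\btheta):=(\nu/n)^{s/2}\sum_IG(\sqrt n\,\btheta_I).
\]
For a unit vector $\bu$ and $0\le r\le q$,
\[
|D^rf(\btheta)[\bu,\dots,\bu]|\le(\nu/n)^{(s-r)/2}\sum_I\|\bu_I\|^r.
\]
The sum is at most $N$ for $r=0$, at most $\sqrt N$ for $r=1$, and at most $1$ for $r\ge2$. As $N\nu\le n$ and $s>2$, the right side is at most $1$ in every case. Likewise $\sum_I\|\bu_I\|^q\|\btheta_I-\btheta'_I\|^{s-q}\le\|\btheta-\btheta'\|^{s-q}$, so $[f]_s\le1$. Hence $\|f\|_{C^s}\le1$. Rescaling the spectral measure gives
\begin{equation}
\label{normsum}
\|f\|_{s,\infty,1}\le N\nu^{s/2}\|G\|_{s,\infty,1}.
\end{equation}
The interaction order of $f$ is at most that of $G$.

For $a\in\{0,1\}$, draw the vectors $\sqrt n\,\btheta_I$ independently from $\pi_a$ and set the remaining coordinates to zero. Then $\|\btheta\|^2\le d/n\le1$. The two resulting laws of $\sqrt n\,\bar\bx$ are at total variation distance at most $Nn^{-2}\le1/2$. The values of $f$ under the two priors are separated by $N(\nu/n)^{s/2}\delta$. Thresholding an estimator at the midpoint gives a test whose two error probabilities sum to at least $1/2$. Therefore
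\begin{equation}
\label{risk}
\inf_T\sup_{\|\btheta\|\le1}\EE_{\btheta}(T-f(\btheta))^2\ge\frac{N^2(\nu/n)^s\delta^2}{16}\gtrsim\frac{d^2\nu^{s-2}\delta^2}{n^s}.
\end{equation}
It remains to choose $G$ with $\delta=\ell^{-C}$ and $\nu\gtrsim b\ell^{-6}$ so that $f\in\calF(k,B)$. Put $\lambda:=b/k$.

\emph{Case 1: $\lambda\le\ell^4$.} Use Lemma~\ref{lem:cosine} with $\nu=k$ if $k\ge\ell^2$, and with $\nu=1$ otherwise. Then $\nu\ge b\ell^{-6}$ and the interaction order is at most $k$. By (\ref{normsum}), $\|f\|_{s,\infty,1}\le d\nu^{s-2}\le B$.

\emph{Case 2: $\lambda>\ell^4$.} By (\ref{def:b}), $\lambda\le k$ and $\lambda\le\log(eB)$. Use Lemma~\ref{lem:loworder} with
\[
H:=\lfloor\lambda/4\rfloor,\qquad M_1:=\lfloor k/(2H)\rfloor,\qquad M_2:=\lfloor H^2/\ell^3\rfloor.
\]
Then $\nu\asymp b/\ell^3$ and $\ell^4\le\nu\le b\le d$. The interaction order is at most $k/2+12\ell\le k$. By (\ref{normsum}),
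\[
\|f\|_{s,\infty,1}\le n^{s/2}\,3^{\lambda/4}e^{C\ell^2}\le e^{\lambda-1}\le B.
\]

In both cases (\ref{risk}) proves the theorem.
\end{proof}

\subsection{Proof of Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
Fix $\bx$, and let $\bxi$ have independent Bernoulli$(p)$ coordinates. Then
\[
\varphi(p):=\EE u(\bx+h\bxi)=\prod_{j=1}^d(I+p\,\delta_j^h)\,u(\bx)=\sum_ra_rp^r.
\]
By (\ref{mixed}), $\varphi$ has degree at most $k$. Also $|\varphi|\le\|u\|_\infty$ on $[0,1]$, and $a_1=\sum_j\delta_j^hu(\bx)$.

If $u$ has a finite spectral measure $\mu$, then
\[
a_r=\int\sum_{|S|=r}\ \prod_{j\in S}(e^{ih\zeta_j}-1)\,e^{i\langle\bzeta,\bx\rangle}\,\mu(d\bzeta).
\]
Since $\mu$ is concentrated on $k$-sparse vectors, $|a_r|\le\binom kr2^r\|u\|_W\le(2ek/r)^r\|u\|_W$. Let $p_0:=L/(12k)$. For $0\le p\le p_0$ and $r>L$ we get $|a_r|p^r\le2^{-r}\|u\|_W$.

Hence $\sum_{r\le L}a_rp^r$ is bounded on $[0,p_0]$ by $A:=\|u\|_\infty+2^{-L}\|u\|_W$. If $L=k$, no term has been discarded and we may take $A=\|u\|_\infty$. Markov's inequality for polynomials gives $|a_1|\le2L^2A/p_0$. Thus
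\begin{equation}
\label{sensitivity}
\Big\|\sum_{j=1}^d\delta_j^hu\Big\|_\infty\le24\,kLA\qquad\text{for every }h>0.
\end{equation}

By solving a Vandermonde system, choose $c_1,\dots,c_q$ with $\sum_lc_ll^r=2\cdot\mathbf 1\{r=2\}$ for $1\le r\le q$. Taylor's formula gives
\[
\Big\|h^2\partial_j^2u-\sum_{l=1}^qc_l\,\delta_j^{lh}u\Big\|_\infty\lesssim h^s[u]_s.
\]
Sum over $j$, apply (\ref{sensitivity}) with the steps $h,2h,\dots,qh$, and divide by $h^2$.
\end{proof}

Lemmas~\ref{lem:cosine} and~\ref{lem:loworder} obtain their priors from the following statement. Let $\calQ:=\{-1/4,1/4\}^\nu$, and let $\rho(\bx,\bx'):=16\langle\bx,\bx'\rangle/\nu$ be the overlap of two points of $\calQ$.

\begin{lemma}
\label{lem:plant}
Let $\ell^2\le\nu\le n$ and $m\ge\nu$. Let $\phi_1,\dots,\phi_m$ be independent random functions, possibly deterministic, with $|\phi_j|\le1$ on $\calQ$. Put $K(\bx,\bx'):=m^{-1}\sum_j\EE\phi_j(\bx)\phi_j(\bx')$. Suppose that on $\calQ$
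\[
K(\bx,\bx)\ge1/2,\qquad K(\bx,\bx')\le n^{-8}\quad\text{whenever }|\rho(\bx,\bx')|\le1/2.
\]
Let $F:=\sum_j\sigma_j\phi_j$, where the $\sigma_j$ are uniform signs, independent of each other and of the $\phi_j$. With probability at least $3/4$, there are probability measures $\pi_0,\pi_1$ on $\calQ$ such that
\[
\TV(\pi_0*\gamma,\pi_1*\gamma)\le n^{-2},\qquad \min_{\mathrm{supp}\,\pi_1}F-\max_{\mathrm{supp}\,\pi_0}F\ge\frac{\sqrt{\nu m}}{20}.
\]
\end{lemma}

\begin{proof}
Write $\Xi:=(\phi_j,\sigma_j)_{j\le m}$ and $\eta:=\frac15\sqrt{\nu/m}$. Under $\PP_0$, let $\bx$ have the uniform law $\pi$ on $\calQ$ and let $\bX:=\bx+\bZ$, with $\bx$, $\bZ\sim\gamma$ and $\Xi$ independent. Let $\PP_1$ have density $\prod_j(1+\eta\sigma_j\phi_j(\bx))$ with respect to $\PP_0$. Under both laws, $\bX$ is $\calN(\bx,\bI_\nu)$ given $(\bx,\Xi)$.

Let $\bx,\bx'$ be conditionally independent draws from the $\PP_0$-posterior given $\bX$. The likelihood ratio $\mathcal L$ of $(\bX,\Xi)$ is the posterior mean of the density above. Hence
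\[
\EE_0\mathcal L^2=\EE\prod_j\big(1+\eta^2\,\EE_{\phi_j}\phi_j(\bx)\phi_j(\bx')\big)\le\EE\exp\big(\nu K(\bx,\bx')/25\big).
\]
The variables $16x_ix_i'$ are i.i.d.\ signs with mean $\EE\tanh^2(X_i/4)\in[0,0.1]$. By Hoeffding's inequality, $\PP(|\rho|>1/2)\le2e^{-0.08\nu}$. Since $K\le1$,
\[
\EE_0\mathcal L^2\le\exp(n^{-7}/25)+2e^{-0.04\nu}\le1+n^{-7}.
\]
So the two laws of $(\bX,\Xi)$ are at total variation distance $\epsilon\le n^{-7/2}$.

Given $\bx$, the value $F(\bx)$ is a sum of $m$ independent terms in $[-1,1]$ under either law. Its mean is $0$ under $\PP_0$, and is $\eta mK(\bx,\bx)\ge\eta m/2$ under $\PP_1$. By Hoeffding's inequality,
\[
\PP_0\big(F(\bx)>\eta m/8\big)\le e^{-\nu/3200},\qquad \PP_1\big(F(\bx)<3\eta m/8\big)\le e^{-\nu/3200}.
\]
Let $\pi^\Xi$ be the $\PP_1$-law of $\bx$ given $\Xi$, and put
\[
\Gamma(\Xi):=\TV(\pi*\gamma,\pi^\Xi*\gamma)+\pi(F>\eta m/8)+\pi^\Xi(F<3\eta m/8).
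\]
The first term is the distance between the two conditional laws of $\bX$ given $\Xi$, so its $\PP_0$-mean is at most $2\epsilon$. The means of the last term under $\PP_0$ and $\PP_1$ differ by at most $\epsilon$. Thus $\EE_0\Gamma\le3\epsilon+2e^{-\nu/3200}$, and $\Gamma\le n^{-2}$ with $\PP_0$-probability at least $3/4$.

On this event, let $\pi_0$ be $\pi$ conditioned on $F\le\eta m/8$, and let $\pi_1$ be $\pi^\Xi$ conditioned on $F\ge3\eta m/8$. The triangle inequality gives $\TV(\pi_0*\gamma,\pi_1*\gamma)\le\Gamma$. The gap is at least $\eta m/4=\sqrt{\nu m}/20$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cosine}]
For $\nu=1$ we match moments, as in~\cite{LNS,CL}. Take $G(x):=\frac12(\pi\ell)^{-s}\cos(\pi\ell x)$, so that both norms of $G$ are at most $1$. Let $Y$ be Binomial$(\ell,1/2)$. Let $\pi_0$ and $\pi_1$ be the laws of $Y/\ell$ given that $Y$ is odd and even, respectively. The gap is $(\pi\ell)^{-s}$.

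Up to sign, the density of $(\pi_1-\pi_0)*\gamma$ is $2^{1-\ell}$ times an $\ell$-th difference of the Gaussian density, with step $1/\ell$. The $\ell$-th derivative of that density has $L^1$ norm at most $\sqrt{\ell!}$. So the total variation distance is at most $\ell^{-\ell}\sqrt{\ell!}\le n^{-2}$.

Now let $\ell^2\le\nu\le n$ and $m:=\lfloor\nu^{s-1}\rfloor$, so that $\sqrt{\nu m}\asymp\nu^{s/2}$.

\emph{Step 1: priors.} Let $\phi_j(\bx):=\cos(\ell\langle\ba_j,\bx\rangle+U_j)$, where the $\ba_j\sim\calN(\mathbf 0,\bI_\nu/\nu)$ and the $U_j$, uniform on $[0,2\pi]$, are all independent. Then
\[
K(\bx,\bx')=\tfrac12\exp\big(-\ell^2\|\bx-\bx'\|^2/2\nu\big).
\]
If $|\rho|\le1/2$, then $\|\bx-\bx'\|^2\ge\nu/16$ and $K\le e^{-\ell^2/32}\le n^{-8}$. So Lemma~\ref{lem:plant} applies to $F=\sum_j\sigma_j\phi_j$.

\emph{Step 2: smoothness on a ball.} A $\nu\times\nu$ matrix with i.i.d.\ $\calN(0,1/\nu)$ entries has norm greater than $2+t$ with probability at most $e^{-\nu t^2/2}$. Take a union bound over at most $m^\nu$ index sets. With probability at least $7/8$,
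\begin{equation}
\label{submatrix}
\sum_{j\in S}\langle\ba_j,\bu\rangle^2\le C\ell\qquad\text{for all }|S|\le\nu\text{ and }\|\bu\|=1.
\end{equation}
In particular $\|\ba_j\|^2\le C\ell$. Fix such vectors $\ba_j$, and fix the $U_j$.

Let $\bu,\bw$ be unit vectors, $\|\bx\|\le2\ell\sqrt\nu$ and $0<h\le4\ell\sqrt\nu$. For $t\in\{0,1,\dots,q\}$ put $V_j:=\partial_{\bu}^t\phi_j(\bx)$. For $t=s$ put
\[
V_j:=\frac{\partial_{\bu}^q\phi_j(\bx+h\bw)-\partial_{\bu}^q\phi_j(\bx)}{h^{s-q}}
=h^{q+1-s}\int_0^1\partial_{\bw}\partial_{\bu}^q\phi_j(\bx+\tau h\bw)\,d\tau.
\]
In all cases $|V_j|\le2(\ell v_j)^t$, where $v_j:=|\langle\ba_j,\bu\rangle|\vee|\langle\ba_j,\bw\rangle|$.

As in~\cite{MS}, we treat the largest terms of the Rademacher sum separately. Let $S$ index the $\nu$ largest $v_j$. By (\ref{submatrix}), $\sum_{j\in S}v_j^2\le C\ell$, and hence $v_j^2\le C\ell/\nu$ for $j\notin S$. It follows that
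\[
\sum_{j\in S}|V_j|\le\ell^C\nu^{(1-t/2)_+}\le\ell^C\nu^{(s-t)/2},\qquad
\sum_{j\notin S}V_j^2\le\ell^Cm\nu^{-t}\le\ell^C\nu^{s-t-1}.
\]
Apply Hoeffding's inequality to the terms outside $S$. For fixed $(\bx,\bu,\bw,h,t)$, with probability at least $1-2e^{-\nu\ell^2}$ over the signs,
\begin{equation}
\label{radsum}
\Big|\sum_j\sigma_jV_j\Big|\le\ell^C\nu^{(s-t)/2}.
\end{equation}

By the formulas for $V_j$, this sum is H\"older continuous in $(\bx,\bu,\bw,h)$, with constant $n^C$ and with an exponent that depends only on $s$. So there is a net of $e^{C\nu\ell}$ parameter values on which it is approximated to within $1$, for all signs. By a union bound, with probability at least $7/8$, (\ref{radsum}) holds for all parameter values at once, with a larger $C$.

\emph{Step 3: the window.} Fix a realization for which the conclusions of Steps 1 and 2 both hold. Put $\widetilde F(\bz):=F(\sqrt\nu\,\bz)/\sqrt{\nu m}$. By (\ref{radsum}), its $C^s$ norm on $\{\|\bz\|\le2\ell\}$ is at most $\ell^C$. By the triangle inequality, its $C^s$ norm on $\RR^\nu$ is at most $n^C$.

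The derivatives of $e^{-\|\bz\|^2/2}$ of order at most $q+1$ have norms bounded by a constant everywhere, and by $e^{-\ell^2/4}$ on $\{\|\bz\|\ge\ell\}$. Every unit ball lies in $\{\|\bz\|\le2\ell\}$ or in $\{\|\bz\|\ge\ell\}$. By the product rule, $\widetilde F(\bz)e^{-\|\bz\|^2/2}$ has $C^s$ norm at most $\ell^C$ on every unit ball, and hence, up to a factor $2$, on $\RR^\nu$. Define
\[
G(\bx):=\ell^{-C'}\,\frac{F(\bx)}{\sqrt{\nu m}}\,e^{-\|\bx\|^2/2\nu},
\]
with $C'$ a large constant. The window equals $e^{-1/32}$ on $\calQ$, so $G$ is a hard block with gap $\ell^{-C}$.

The spectral measure of $\phi_j(\bx)e^{-\|\bx\|^2/2\nu}$ is a combination of the two laws $\calN(\pm\ell\ba_j,\bI_\nu/\nu)$, with coefficients of modulus $1/2$. Hence
\[
\|G\|_{s,\infty,1}\le\ell^{C-C'}\sqrt{m/\nu}\le\nu^{s/2-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loworder}]
We multiply a random polynomial of logarithmic degree by a window, and then lower the interaction order of the window.

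\emph{Step 1: priors.} Let $p:=12\ell$. Let $\calE$ be the $p$-linear form on $\RR^\nu$ whose $m=\nu^p$ coefficients are independent uniform signs. The function
\[
F(\bx):=\calE[4\bx,\dots,4\bx]
\]
is of the type considered in Lemma~\ref{lem:plant}, with the deterministic features $\prod_{l\le p}(4x_{j_l})$. Their kernel is $K=\rho^p$. Since $2^{-p}\le n^{-8}$, the lemma applies.

For fixed unit vectors, Hoeffding's inequality gives $\PP(|\calE[\bu_1,\dots,\bu_p]|>t)\le2e^{-t^2/2}$. The unit sphere has a $1/(2p)$-net of at most $(5p)^\nu$ points, and $\|\calE\|$ is at most twice the maximum over $p$-tuples from this net. Since $\ell^2$ is much larger than $p\log(5p)$, we have $\|\calE\|\le\ell\sqrt\nu$ with probability at least $3/4$. Fix $\calE$ with this property for which the priors $\pi_0,\pi_1$ of Lemma~\ref{lem:plant} exist.

\emph{Step 2: a periodic hard block.} Let $\omega$ be the smallest positive solution of $\nu\sin^2(\omega/4)=p/2$. Then $\omega\asymp\sqrt{p/\nu}$. Put
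\[
\by(\bx):=(\sin\omega x_j)_{j\le\nu},\qquad A_0:=\sqrt\nu\,(p/2e)^{p/2}\ge1,
\]
\[
\Psi(\by):=A_0^{-1}\,\calE[\by,\dots,\by]\,\big(1-\|\by\|^2/\nu\big)^\nu,\qquad G_0(\bx):=\Psi(\by(\bx)).
\]
For $\bx\in\calQ$ we have $\by(\bx)=4\bx\sqrt{p/2\nu}$ and $\|\by(\bx)\|^2=p/2$. Therefore
\[
G_0(\bx)=e^{p/2}\Big(1-\frac p{2\nu}\Big)^\nu\frac{F(\bx)}{\sqrt{\nu m}}\qquad(\bx\in\calQ).
\]
The constant factor is at least $e^{-p^2/4\nu}\ge1/2$. So $G_0$ separates the supports of $\pi_0$ and $\pi_1$ by at least $1/40$.

Now let $\|\by\|^2\le\nu$ and $r\le q+1$. The $r$-th derivative of $\calE[\by,\dots,\by]$ has norm at most $\ell\sqrt\nu\,p^r\|\by\|^{p-r}$. On $[0,\nu]$, the $r$-th derivative of $v\mapsto(1-v/\nu)^\nu$ is bounded in absolute value by $(1-v/\nu)^{\nu-r}\le e^{r-v}$. So the $r$-th derivative of $(1-\|\by\|^2/\nu)^\nu$ has norm $\lesssim(1+\|\by\|)^re^{-\|\by\|^2}$. Finally, if $|a-p|\le q+1$, then
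\[
\sup_{v\ge0}v^ae^{-v^2}=(a/2e)^{a/2}\le\ell^C(p/2e)^{p/2}.
\]
The product rule gives $\|D^r\Psi(\by)\|\le\ell^C$.

For $r\ge1$, the $r$-th derivative of $\bz\mapsto\by(\sqrt\nu\,\bz)$ in a unit direction $\bu$ has Euclidean norm at most $(\omega\sqrt\nu)^r(\sum_ju_j^{2r})^{1/2}\le\ell^C$. By the chain rule, all derivatives of $G_0(\sqrt\nu\,\cdot)$ of order at most $q+1$ are bounded by $\ell^C$ on $\RR^\nu$.

\emph{Step 3: lowering the order.} The window in $G_0$ equals $\chi^{M_2}$, where
\[
\chi(\bx):=\Big(\frac1\nu\sum_{j=1}^\nu\cos^2\omega x_j\Big)^{M_1}.
\]
The function $\chi$ takes values in $[0,1]$, has interaction order at most $M_1$, and satisfies $\|\chi\|_W\le1$.

We approximate the outer power as in~\cite{NR,SV}. Let $Y$ be a sum of $M_2$ independent uniform signs, and let $T_r$ be the Chebyshev polynomials. The identity $\cos^{M_2}\vartheta=\EE\cos(Y\vartheta)$ says that $v^{M_2}=\EE T_{|Y|}(v)$. Put
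\[
Q(v):=\EE\big[T_{|Y|}(v)\,\mathbf 1\{|Y|\le H\}\big].
\]
This polynomial has degree at most $H\wedge M_2$, and on $[-1,1]$
\[
|Q(v)-v^{M_2}|\le\PP(|Y|>H)\le2e^{-H^2/2M_2}\le2e^{-\ell^3/2}.
\]
By the recurrence $T_{r+1}=2vT_r-T_{r-1}$, the absolute values of the coefficients of $Q$ sum to at most $3^H$. Define
\[
G_1(\bx):=A_0^{-1}\,\calE[\by(\bx),\dots,\by(\bx)]\;Q(\chi(\bx)).
\]
It has interaction order at most $p+M_1H$, and
\[
\|G_1\|_W\le\nu^p3^H,\qquad \|G_1-G_0\|_\infty\le2\nu^pe^{-\ell^3/2}\le e^{-\ell^3/3}.
\]

Both $G_0$ and $G_1$ are trigonometric polynomials whose frequencies have norm at most $\omega(p+2\nu)\le3n$. Apply Bernstein's inequality for functions of exponential type along lines. For $r\le q+1$, it bounds the $r$-th derivative of $(G_1-G_0)(\sqrt\nu\,\cdot)$ by $(3n^{3/2})^re^{-\ell^3/3}\le1/200$.

Thus $\|G_1(\sqrt\nu\,\cdot)\|_{C^s}\le\ell^{C'}$ for a constant $C'$, and $G_1$ separates the two supports by at least $1/100$. The function $G:=\ell^{-C'}G_1$ is therefore a hard block with gap $\ell^{-C}$ and the stated interaction order. Finally,
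\[
\|G\|_{s,\infty,1}\le(3n)^s\nu^p3^H\le3^He^{C\ell^2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{BW} A. Bogdanov and C. Williamson. Approximate bounded indistinguishability. In \emph{Proceedings of ICALP}, 2017.
\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.
\bibitem{CK} W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.
\bibitem{CC} O. Collier and L. Comminges. Minimax optimal estimators for general additive functional estimation. arXiv:1908.11070, 2019.
\bibitem{INK} I. A. Ibragimov, A. S. Nemirovski and R. Z. Khasminskii. Some problems on nonparametric estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 31, 1986.
\bibitem{JH} J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Trans. Inform. Theory}, 66, 2020.
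\bibitem{Kol} A. N. Kolmogorov. Unbiased estimates. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 14, 1950.
\bibitem{KL} V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.
\bibitem{KZ} V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 57, 2021. arXiv:1810.02767.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem{MRZ} A. Montanari, D. Reichman and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. In \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem{MS} S. J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109, 1990.
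\bibitem{Nem} A. Nemirovski. Topics in non-parametric statistics. In \emph{Lecture Notes in Mathematics} 1738. Springer, 2000.
\bibitem{NR} D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. \emph{Aequationes Math.}, 14, 1976.
\bibitem{NS} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 4, 1994.
\bibitem{SV} S. Sachdeva and N. K. Vishnoi. Faster algorithms via approximation theory. \emph{Found. Trends Theor. Comput. Sci.}, 9, 2014.
\bibitem{STT} R. Servedio, L.-Y. Tan and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In \emph{Proceedings of COLT}, 2012.
\bibitem{ZL} F. Zhou and P. Li. A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010, 2019.
\bibitem{ZL21} F. Zhou and P. Li. Optimal estimation of high dimensional smooth additive function based on noisy observations. In \emph{Proceedings of ICML}, PMLR 139:12813--12823, 2021.
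\bibitem{ZLZ} F. Zhou, P. Li and C.-H. Zhang. High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591, 2021.
\end{thebibliography}

\end{document}
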